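# Explainable Values Are Learnable: SHAP-Guided Reinforcement Learning at the Intrinsic-Dimension Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature attributions of a critic have been proposed as a training signal for reinforcement learning (RL), but existing analyses do not show that they make learning cheaper. We prove that they can remove the curse of dimensionality under one assumption: at every state-action pair, some $k$ of the $d$ features nearly determine the optimal action value. These features are unknown and may vary from point to point. The dynamics and the values of all other policies are unrestricted.

Given a generative model, our algorithm, *SHAP-Guided Rule Iteration* (SGRI), finds an $\varepsilon$-optimal policy in time nearly linear in $d$. For Lipschitz values, with $k$ and the horizon fixed, it uses $\widetilde O(\varepsilon^{-(k+2)}\log^2 d)$ samples. The policy is a list of rules with at most $k$ conditions each. The main tool is a feature-selecting regression step that never amplifies its input error in the supremum norm. Using the sensitivity theorem, we also show that on binary features the assumption holds whenever the ordinary SHAP vector of the optimal value is approximately sparse at every point. Lower bounds show that the exponent $k+2$ is optimal and that off-manifold queries are necessary.

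## 1 Introduction

Explainable RL rests on the expectation that good decisions have short reasons. Shapley values (Shapley, 1953; Lundberg & Lee, 2017) are a common way to look for such reasons after training. Li et al. (2025) use them during training. Their algorithm, RSA2C, turns the SHAP values of a kernel critic into feature weights for the actor. Their analysis bounds optimization and perturbation errors without quantifying a gain from attribution, and they name high dimension as the main limitation of the method.

There is a basic obstacle to proving such a gain. The optimal value $Q^\star$ may have short explanations, but the learner sees only Bellman backups of its current critic. These can depend on all $d$ features, because the dynamics carry the critic's error in arbitrary ways. Feature selection may then mistake error for signal. Losing a constant factor per backup costs a factor exponential in the horizon. For linear models of $Q^\star$, exponential costs are unavoidable even with a generative model (Weisz et al., 2021). Most results on feature selection in RL therefore assume sparse dynamics as well.

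This leaves the following question: *do short explanations of the optimal value, by themselves, make RL statistically and computationally efficient, and can attributions find them?*

### 1.1 Contribution

We answer yes to both parts when a generative model is available. Let $H=1/(1-\gamma)$, and let each feature be resolved into $m$ cells.

**(i) Feature selection without error amplification.** We reconstruct any function with $k$-feature explanations from $(Ckm)^k\log^2 d$ adversarially perturbed point queries. The perturbation enters the uniform error with constant exactly one (Theorem 4.2). Selecting a few features globally cannot achieve this (Example 3.2).

**(ii) Efficient learning from explainability alone.** SGRI uses $\widetilde O((Ckm)^kH^7\varepsilon^{-2}\log^2 d)$ samples, and its running time is nearly linear in $d$ for every fixed $k$. It needs no Bellman completeness, coverage, mixing or minimum signal strength. Its loss under state perturbations has no factor depending on $d$ (Theorem 4.3).

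**(iii) Sparse SHAP values suffice.** On binary features, suppose that at every point all but $\sigma$ SHAP values have small total magnitude. Then every point has an explanation with at most $2\sigma^{10}$ features (Theorem 4.5).

**(iv) Optimality.** The dependence $m^k/\varepsilon^2$ and the Lipschitz rate $\varepsilon^{-(k+2)}$ cannot be improved. A learner confined to states it has reached needs $\Omega((d/k)^{k-2})$ samples (Theorem 4.6).

To our knowledge, (ii) is new even when $Q^\star$ depends on one unknown set of $k$ features.

### 1.2 Related Works

**Explainable RL.** Our assumption is a real-valued form of small certificate complexity. In explainability, such certificates are called sufficient reasons, or anchors of full precision (Ribeiro et al., 2018). At a single input, SHAP values can disagree with them (Huang & Marques-Silva, 2024). Theorem 4.5(b) shows that sparsity at all inputs does force short sufficient reasons. Theorem 4.5(a) is a supremum-norm relative of the feature-removal guarantee of Bhattacharjee et al. (2025).

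**Sparse RL.** Logarithmic dependence on $d$ is known for sparse linear MDPs (Hao et al., 2021; Golowich et al., 2024). It is also known when the irrelevant features are exogenous, using a search over all $k$-subsets (Efroni et al., 2022). These results restrict the dynamics. Du et al. (2024) assume only that $Q^\star$ is approximately $k$-sparse and linear. Their sample bound grows as $d^k$, and they identify error amplification by a factor of two as the obstacle to Bellman backups. These works use weaker data access than ours. Theorem 4.6(b) shows that some difference in access is necessary.

**Stable approximation.** Value iteration is stable with a fixed averager (Gordon, 1995; Tsitsiklis & Van Roy, 1996) or a fixed max-plus dictionary (Akian et al., 2008). Closest to our critic is Bach (2019). He observes that adaptive max-plus dictionaries would escape the curse of dimensionality if the relevant variables could be found, and gives a greedy method without guarantees. Theorem 4.2 supplies a provable selection method.

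**Recovery from queries.** DeVore et al. (2011) recover functions of $k$ unknown variables using perfect hashing, with misspecification amplified by a factor larger than one. Our anchors follow their construction. Shallow Boolean decision trees can be learned from exact queries (Bshouty & Haddad-Zaknoon, 2019). We also borrow random masks and list decoding from group testing (Cheraghchi, 2009), and a matrix search from Bienstock et al. (1991).

## 2 Preliminaries

### 2.1 Markov Decision Process

The state-action space is a product $\mathcal X=\mathcal S\times\mathcal A=\mathcal X_1\times\dots\times\mathcal X_d$, so action coordinates count as features. The discount is $\gamma\in(0,1)$. A *generative model* takes any $x\in\mathcal X$ and returns an independent sample of the reward $r\in[0,1]$ and the next state $s'$. Under the usual measurability conditions,
$$Q^\star(x)=\mathbb E[r+\gamma V^\star(s')\mid x]\in[0,H],\qquad V^\star(s)=\sup_aQ^\star(s,a).$$
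A policy $\pi$ is $\varepsilon$-optimal if $V^\pi\ge V^\star-\varepsilon$ at every state.

Each $\mathcal X_i$ is partitioned into at most $m$ known cells, where $m\ge2$. We label the cells by $[m]=\{1,\dots,m\}$, repeating cells if necessary, and fix a representative in each. A word in $[m]^d$ is identified with the corresponding point of $\mathcal X$. We write $x\sim_Sy$ if $x_i$ and $y_i$ lie in the same cell for every $i\in S$.

### 2.2 Explanations and SHAP

**Definition 2.1.** A function $f:\mathcal X\to\mathbb R$ is *$(k,\zeta)$-explainable* if every $x$ has a set $S(x)\subseteq[d]$ of size at most $k$ such that
$$|f(y)-f(x)|\le\zeta\quad\text{whenever }y\sim_{S(x)}x.$$
A function on $[0,1]^d$ is *$(k,L)$-Lipschitz-explainable* if there are such sets with $|f(y)-f(x)|\le L\max_{i\in S(x)}|y_i-x_i|$ for all $x,y$.

With $m$ equal cells per feature, the second property implies the first with $\zeta=L/m$. Any function within $\zeta/2$ of a depth-$k$ decision tree that branches on cells is $(k,\zeta)$-explainable. Such a tree may use more than $m^{k-1}$ features in total.

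**Shapley value.** For a game $v:2^{[d]}\to\mathbb R$ with multilinear extension $\bar v$, the formula of Owen (1972) gives the Shapley value as
$$\phi_i(v)=\int_0^1\partial_i\bar v(\xi,\dots,\xi)\,d\xi. \tag{1}$$
The off-manifold SHAP value $\phi_i(x)$ of $f$ is the Shapley value of the game $C\mapsto\mathbb E_{x'\sim\mu}f(x_C,x'_{[d]\setminus C})$. We take the background $\mu$ to be a product distribution.

## 3 Algorithm Design of SGRI

SGRI alternates sampled Bellman backups with a regression routine, FIT. Like RSA2C, it keeps a sparse kernel dictionary whose metric is chosen by attribution. Here each dictionary element has its own metric, and the elements are combined by a maximum.

Given $1\le k\le d$ and $\varepsilon,\delta\in(0,1)$, set
$$\lambda=\ln\tfrac{8d}{\delta},\quad J=\lceil e^kk\lambda\rceil,\quad \ell=\lceil8k\lambda\rceil,\quad N=4\ell(44k)^k,\quad p=\tfrac1{16k},\quad K=\big\lceil2k\ln\tfrac{eN}{\ell}\big\rceil,$$
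$$G=2^{k+1}JNm^k,\quad T=\big\lceil H\ln\tfrac{4H^2}\varepsilon\big\rceil,\quad \eta=\tfrac{\varepsilon}{4H^2},\quad n_0=\big\lceil\tfrac{H^2}{2\eta^2}\ln\tfrac{4TG}\delta\big\rceil.$$

> **Algorithm 1: SGRI**
> 1. Draw the design of Section 3.2 and set $\widehat Q_0=0$.
> 2. For $t=1,\dots,T$, let $\widehat Q_t$ be the output of FIT. Answer each new query $y$ of this call with the average $g(y)$ of $r+\gamma\max_a\widehat Q_{t-1}(s',a)$ over $n_0$ fresh samples at $y$.
> 3. Return $\widehat Q_T$ and its greedy actor $\widehat\pi$.

### 3.1 Actor-Critic Framework

**Critic.** A *rule* is a triple $(z,R,\tau)$ with $z\in[m]^d$, $R\subseteq[d]$, $|R|\le k$ and $\tau\in\mathbb R$. A dictionary $\mathcal D$ of rules defines
$$\widehat f(x)=\max\{\tau:(z,R,\tau)\in\mathcal D,\ x\sim_Rz\}. \tag{2}$$
Each rule thus carries a box kernel that ignores the features outside $R$. Our dictionaries always contain rules with $R=\emptyset$, so (2) is defined everywhere.

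**Actor.** Sort the rules by decreasing $\tau$. At state $s$, take the first rule whose conditions on state features hold, and play the action part of its point $z$. This maximizes (2) over $\mathcal A$ exactly, whatever the dimension of $\mathcal A$.

### 3.2 SHAP Computing

**Design.** Draw the following objects independently.

- Uniform colorings $c_1,\dots,c_J:[d]\to[k]$. For $u\in[m]^k$, the *anchor* $z(j,u)$ has coordinates $z_i=u_{c_j(i)}$.
- *Masks* $D_1,\dots,D_N\subseteq[d]$. To draw $D_n$, sample $q_n\in[p,2p]$ with density proportional to $1/(q(1-q))$, and include each feature independently with probability $q_n$.
- Uniform colorings $c'_1,\dots,c'_N:[d]\to[k]$, one for each mask.

**Removal values.** We ask how far the value at an anchor can fall when the features in a mask are changed. Minimizing separately for each anchor would cost order $m^{2k}$ queries, so we share the work among anchors.

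Fix $j$ and $n$. For $u,w\in[m]^k$, define the word $y(u,w)$ by
$$y(u,w)_i=\begin{cases}u_{c_j(i)},&i\notin D_n,\\ w_{c'_n(i)},&i\in D_n.\end{cases}$$
For $U\subseteq[k]$ and $\bar u\in[m]^U$, form the square matrix with entries $g(y(u,w))$, whose rows $u$ and columns $w$ satisfy $u_U=w_U=\bar u$. Compute a number $\mathrm{ps}(U,\bar u)$ such that

- every row has a queried entry at most $\mathrm{ps}(U,\bar u)$, and
- every column has a queried entry at least $\mathrm{ps}(U,\bar u)$.

Lemma A.1 finds such a *pseudo-saddle value* with fewer than two queries per row. The *removal value* is
$$v_n(j,u)=\min_{U\subseteq[k]}\mathrm{ps}(U,u_U). \tag{3}$$

> **Algorithm 2: FIT**
>
> Compute all removal values. For each anchor $z=z(j,u)$, grow a tree of feature sets from the root $\emptyset$. At a node $R$:
> 1. Among the indices $n$ with $D_n\cap R=\emptyset$, let $B(R)$ consist of the $\ell$ with smallest $v_n(j,u)$. Break ties arbitrarily.
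> 2. Set $\tau(R)=\max_{n\in B(R)}v_n(j,u)$ and add $(z,R,\tau(R))$ to $\mathcal D$.
> 3. Give feature $i$ the score $|\{n\in B(R):i\in D_n\}|$. If $|R|<k$, create a child $R\cup\{i\}$ for every feature with score at least $\ell/k$.
>
> Report failure if some node is avoided by fewer than $\ell$ masks or has at least $K$ children. Otherwise return (2).

The scores are Monte Carlo estimates of Shapley values, up to a common affine transformation.

**Proposition 3.1.** Fix a function $g$, an anchor, a set $R$ and a level $\tau$. Let $\chi(D)$ be the probability, over the coloring of $D$, that $D\cap R=\emptyset$ and the removal value of $D$ is at most $\tau$. Define the game $\Gamma(C)=\mathbb E\chi(D)$, where features enter $D$ independently, with probability $2p$ inside $C$ and $p$ outside. There are constants $Z>0$ and $Z'$, independent of $i$, such that
$$\phi_i(\Gamma)=Z\,\mathbb E\big[\chi(D_1)\mathbf 1\{i\in D_1\}\big]-Z'.$$

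FIT uses this game at the empirical quantile $\tau(R)$. The analysis works directly with the scores and does not assume that they are accurate estimates.

**Example 3.2 (Global selection doubles the error).** Let $k-1$ features form an address $\alpha(x)\in[m]^{k-1}$, and let each address $\alpha$ have its own feature $x_\alpha\in\{-1,1\}$. Put $g(x)=x_{\alpha(x)}$ and $f_\alpha(x)=2x_\alpha\mathbf 1\{\alpha(x)=\alpha\}$. Each $f_\alpha$ depends on $k$ features and has $\|g-f_\alpha\|_\infty=1$. A fit to $g$ that ignores $x_\alpha$ is at distance at least $2$ from $f_\alpha$. Any amplification factor below two therefore requires keeping at least $m^{k-1}$ features.

## 4 Theoretical Guarantees

Below, $C$ is an absolute constant and $\widetilde O$ hides a polynomial in $\ln(mH\lambda/(\varepsilon\delta))$. Arithmetic operations, random draws and cell look-ups have unit cost. All proofs are in the appendix.

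**Assumption 4.1.** $Q^\star$ is $(k,\zeta)$-explainable.

The algorithm knows $k$, but neither $\zeta$ nor the sets $S(x)$. We first analyze one fit, and then the whole algorithm. We next derive the assumption from sparse SHAP values, and close with lower bounds.

**Step 1: Stability of one fit.**

**Theorem 4.2 (Reconstruction without amplification).** FIT makes at most $G\le(Ckm)^k\lambda^2$ queries. With probability at least $1-\delta/2$ over the design, the following holds simultaneously for all answers $g$. FIT returns at most $M=Jm^kK^k=k^{O(k)}m^k\lambda$ rules, up to an absolute constant in the last expression, and every $(k,\zeta)$-explainable $f$ satisfies
$$\|\widehat f-f\|_\infty\le\zeta+\max_{y\text{ queried}}|g(y)-f(y)|.$$

**Step 2: Convergence, with and without perturbations.**

**Theorem 4.3 (Main result).** Under Assumption 4.1, SGRI uses
$$TGn_0=\widetilde O\!\left((Ckm)^k\,\frac{H^7}{\varepsilon^2}\,\ln^2\frac{8d}\delta\right)$$
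samples and $k^{O(k)}m^{2k}\,d\cdot\mathrm{poly}(H,1/\varepsilon,\lambda,\ln m)$ time. With probability at least $1-\delta$, all of the following hold.

(a) The critic satisfies $\|\widehat Q_T-Q^\star\|_\infty\le\varepsilon/(2H)+H\zeta$.

(b) The actor $\widehat\pi$ is $(\varepsilon+2H^2\zeta)$-optimal. It is a list of at most $M$ rules, each with at most $k$ conditions.

(c) Suppose an adaptive adversary replaces each observed state $s$ by some $\tilde s$ with $\sup_a|Q^\star(\tilde s,a)-Q^\star(s,a)|\le\beta$. From every initial state, the actor loses at most $\varepsilon+2H^2\zeta+2H\beta$ relative to $V^\star$.

For a Lipschitz-explainable $Q^\star$, part (c) holds with $\beta=L\rho$ if the adversary moves each feature in $\bigcup_aS(s,a)$ by at most $\rho$. All other features may be corrupted arbitrarily.

**Corollary 4.4.** Each statement holds with probability at least $1-\delta$.

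(a) If $Q^\star$ is $(k,L)$-Lipschitz-explainable, SGRI with $m=\max\{2,\lceil2LH^2/\varepsilon\rceil\}$ returns a $2\varepsilon$-optimal policy. For fixed $k$, $L$ and $H$, it uses $\widetilde O(\varepsilon^{-(k+2)}\lambda^2)$ samples.

(b) Suppose $\mathcal A$ is finite and only $V^\star$ is $(k,\zeta)$-explainable, as a function on $\mathcal S$. Then $V^\star$ can be estimated to uniform error $\varepsilon/(2H)+H\zeta$ with $O(|\mathcal A|\ln(2|\mathcal A|))$ times the samples and time of Theorem 4.3. One-step lookahead with $\lceil2H^4\varepsilon^{-2}\ln(2|\mathcal A|)\rceil$ fresh samples per action at each decision is $(2\varepsilon+2H^2\zeta)$-optimal.

**Step 3: From SHAP values to explanations.**

**Theorem 4.5.** Let every $\mathcal X_i$ be finite, with its points as cells, and let $\phi_i(x)$ be the SHAP values of $f$.

(a) *Global sparsity.* For any product background, suppose $\sum_{i\notin S}\sup_x|\phi_i(x)|\le\theta$ for some set $S$ of size $k$. Then $f$ is $(k,(4k+2)\theta)$-explainable.

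(b) *Local sparsity.* Let $\mathcal X=\{0,1\}^d$ with the uniform background, and let $1\le\sigma\le d$. Suppose every $x$ has a set $I(x)$ of size at most $\sigma$ with $\sum_{i\notin I(x)}|\phi_i(x)|\le\theta$. Then $f$ is $(k,\zeta)$-explainable with
$$k=\min\{d,2\sigma^{10}\},\qquad\zeta=21\,\sigma2^\sigma(1+\ln d)\,\theta.$$

Suppose $Q^\star$ satisfies (b) with $\sigma$ fixed. Then SGRI finds a policy with loss $\varepsilon+O(H^2\theta\ln(2d))$ from $\widetilde O(H^7\varepsilon^{-2}\lambda^2)$ samples, in time nearly linear in $d$.

**Step 4: Optimality.**

**Theorem 4.6.** Consider algorithms that use at most $n$ samples and return a stationary, possibly randomized, policy that is $\varepsilon$-optimal with probability at least $3/4$.

(a) Let $d>k$ and $\varepsilon\le1/12$. Success on all MDPs over $[m]^d$ with $(k,0)$-explainable $Q^\star$ requires $n\ge m^kH^2/(288\varepsilon^2)$. For $(k,L)$-Lipschitz-explainable $Q^\star$, the same bound holds with $m=\lfloor LH/(6\varepsilon)\rfloor$, provided this is at least $2$.

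(b) Let $k\ge3$, $b\ge2$, $d=(k-2)2^b+2$ and $\varepsilon=1/4$. There is a family of deterministic two-action MDPs with $H=(k-2)b$, $m=H+1$ and $(k,0)$-explainable $Q^\star$ with the following property. An algorithm that queries only the initial state and previously returned states requires
$$n\ge\frac34\Big(\frac{d-2}{k-2}\Big)^{k-2}-2.$$

For fixed $k$, SGRI solves the family in (b) with $\mathrm{polylog}(d)$ samples. Its queries at unreachable states are therefore essential.

## 5 Conclusion

With a generative model, short local explanations of the optimal value are enough for efficient RL. Attributions find them at a sample cost polylogarithmic in the ambient dimension, and the resulting policy is itself a list of short rules. The key is to select features separately for each dictionary element, in a way that does not amplify Bellman errors.

**Limitations.** The guarantees concern SGRI and do not cover RSA2C. We report no experiments. The simulator must accept every point of the product space, and explanations must hold uniformly. We have not optimized the powers of $H$ or the exponent in Theorem 4.5(b). The factor $k^k$ in the sample bound can be removed using $d^{O(k)}$ time (Remark A.4). We have not shown that it can be removed in nearly linear time.

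## A Proof of theoretical guarantees

### A.1 Supporting Lemmas

These lemmas are proved in Appendix A.6.

**Lemma A.1 (Bienstock et al., 1991; Dallant et al., 2023, Theorem 8).** A pseudo-saddle value of an $n\times n$ matrix can be found with at most $2n-1$ queries in time $O(n\ln(2n))$. The value is one of the queried entries.

**Lemma A.2 (Good design).** With probability at least $1-\delta/2$, the design has the following properties.

- **(D1)** Every set of at most $k$ features is colored injectively by some $c_j$.
- **(D2)** Let $R,W\subseteq[d]$ be disjoint and $U\subseteq[k]$, with $|R|\le k$ and $|W|+|U|\le k$. For at least $\ell$ indices $n$, we have $D_n\cap R=\emptyset$, $W\subseteq D_n$, and $c'_n$ maps $W$ injectively into $[k]\setminus U$.
- **(D3)** For every set $B$ of $\ell$ indices, fewer than $K$ features belong to at least $\ell/k$ of the masks $D_n$ with $n\in B$.

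**Lemma A.3 (Removal values).** Let $f$ be $(k,\zeta)$-explainable, and let every answer be within $\Delta$ of $f$. Let $x\in\mathcal X$ and $S=S(x)$, and suppose $x\sim_{S\setminus D_n}z(j,u)$.

(a) If $S\cap D_n=\emptyset$, then $v_n(j,u)\ge f(x)-\zeta-\Delta$.

(b) If $c'_n$ maps $S\cap D_n$ injectively into $[k]\setminus c_j(S\setminus D_n)$, then $v_n(j,u)\le f(x)+\zeta+\Delta$.

### A.2 Proof of Theorem 4.2

**Step 1: Counting.** For each $j$, $n$ and $U$, there are $m^{|U|}$ matrices with $m^{k-|U|}$ rows each. By Lemma A.1 they need at most $2m^k$ queries together. The total is at most $G$.

Assume (D1)–(D3) from now on. By (D2) with $W=U=\emptyset$, every node is avoided by at least $\ell$ masks. By (D3), every node has at most $K-1$ children. Hence FIT does not fail, and each of its $Jm^k$ trees has at most $\sum_{i=0}^k(K-1)^i\le K^k$ nodes. Here $K=O(k^2\ln(2k))$.

Fix a $(k,\zeta)$-explainable $f$, and let $\Delta$ be the largest error of an answer. Fix $x\in\mathcal X$ and write $S=S(x)$.

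**Step 2: No rule is too high.** Let $(z,R,\tau(R))$ be a rule with $z=z(j,u)$ and $x\sim_Rz$. Put $W=S\setminus R$ and $U=c_j(S\cap R)$. Then $|W|+|U|\le k$, so (D2) provides $\ell$ indices $n$.

For each of them, $S\cap D_n=W$ and $S\setminus D_n=S\cap R$. Lemma A.3(b) gives $v_n(j,u)\le f(x)+\zeta+\Delta$. All these masks avoid $R$, and $\tau(R)$ is the $\ell$-th smallest removal value among masks avoiding $R$. Therefore $\tau(R)\le f(x)+\zeta+\Delta$. Maximizing over rules gives $\widehat f(x)\le f(x)+\zeta+\Delta$.

**Step 3: Some rule is high enough.** By (D1), some $c_j$ is injective on $S$. We can therefore choose $u$ with $x\sim_Sz(j,u)$. In the tree of this anchor, take a node $R\subseteq S$ of largest size. One exists because the root is empty. The rule at this node applies to $x$.

Suppose that $\tau(R)<f(x)-\zeta-\Delta$. By Lemma A.3(a), each of the $\ell$ masks indexed by $B(R)$ meets $S$. These masks avoid $R$, so each meets $S\setminus R$. It follows that $|R|<k$ and that some $i\in S\setminus R$ has score at least $\ell/k$. Then $R\cup\{i\}\subseteq S$ is a larger node, a contradiction. Thus $\widehat f(x)\ge\tau(R)\ge f(x)-\zeta-\Delta$. ∎

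**Remark A.4.** Use masks of density $1/2$ with $N=2\ell\cdot11^k$, and include a rule for every $R$ of size at most $k$. An index now meets the conditions of (D2) with probability at least $(4e)^{-k}\ge11^{-k}$, so the proof of (D2) still applies. Step 2 is unchanged, and Step 3 holds with $R=S$. This variant has the same error bound with $(Cm)^k\lambda^2$ queries.

### A.3 Proof of Theorem 4.3 and Corollary 4.4

**Step 1: Sampling error.** Every rule coefficient is one of the answers. Since $1+\gamma H=H$, induction shows that all sampled targets, answers and critics lie in $[0,H]$.

Condition on the history before a query. Its $n_0$ samples are fresh, so by Hoeffding's inequality their average is within $\eta$ of its mean except with probability $\delta/(2TG)$. There are at most $TG$ queries. With probability at least $1-\delta$, all averages are this accurate and the conclusion of Theorem 4.2 holds.

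**Step 2: Contraction.** Let $\Delta_t=\|\widehat Q_t-Q^\star\|_\infty$. By the Bellman equation, every answer in iteration $t$ is within $\gamma\Delta_{t-1}+\eta$ of $Q^\star$. Theorem 4.2 with $f=Q^\star$ gives
$$\Delta_t\le\gamma\Delta_{t-1}+\eta+\zeta.$$
Since $\Delta_0\le H$ and $\gamma^T\le\varepsilon/(4H^2)$,
$$\Delta_T\le\gamma^TH+H(\eta+\zeta)\le\frac{\varepsilon}{2H}+H\zeta.$$
This proves (a).

**Step 3: The actor.** The action $\tilde a=\widehat\pi(\tilde s)$ maximizes $\widehat Q_T(\tilde s,\cdot)$. That function is uniformly within $\Delta_T+\beta$ of $Q^\star(s,\cdot)$, so $V^\star(s)-Q^\star(s,\tilde a)\le2(\Delta_T+\beta)$. For any history-dependent choice of actions, the Bellman equation telescopes to
$$V^\star(s_0)-\mathbb E\sum_{t\ge0}\gamma^tr_t=\mathbb E\sum_{t\ge0}\gamma^t\big(V^\star(s_t)-Q^\star(s_t,a_t)\big). \tag{4}$$
The right side is at most $2H(\Delta_T+\beta)$. This proves (c), and (b) is the case $\tilde s=s$.

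**Step 4: Cost.** Each sample takes $O(d+kM)$ time to read and evaluate. In one call to FIT, the matrix searches and their bookkeeping take $O(Gd\ln G)$ time. Each of the at most $M$ nodes takes $O(N(d+\ln N))$ time. Summing over $T$ calls and $TGn_0$ samples gives the stated bound. ∎

**Proof of Corollary 4.4.** Part (a) follows from $\zeta=L/m\le\varepsilon/(2H^2)$.

For (b), run FIT on $\mathcal S$. Answer a query $s$ with the maximum over $a$ of an empirical mean of $r+\gamma\widehat V_{t-1}(s')$, and replace $G$ by $G|\mathcal A|$ in $n_0$. Every answer is then within $\gamma\Delta_{t-1}+\eta$ of $V^\star(s)$, where now $\Delta_t=\|\widehat V_t-V^\star\|_\infty$. Step 2 applies unchanged.

With $n_1$ lookahead samples per action, the expected largest sampling error is at most $H\sqrt{\ln(2|\mathcal A|)/(2n_1)}$. For the stated $n_1$, this is at most $\varepsilon/(2H)$. The expected gap at each step is thus at most $2\Delta_T+\varepsilon/H$, and (4) completes the proof. ∎

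### A.4 Proof of Theorem 4.5

Let $E_i$ average over feature $i$ under the background, and put $\nabla_i=\mathrm{Id}-E_i$. These operators are commuting projections. Define $f_A=\prod_{i\in A}\nabla_i\prod_{i\notin A}E_i\,f$. The SHAP game at $x$ is $C\mapsto\sum_{A\subseteq C}f_A(x)$. By (1),
$$\phi_i=\sum_{A\ni i}\frac{f_A}{|A|}=\nabla_i\Psi,\qquad\text{where }\Psi=\sum_{A\ne\emptyset}\frac{f_A}{|A|}. \tag{5}$$
The function $\Psi$ is the potential of Hart & Mas-Colell (1989). Also, $\sum_i\phi_i=f-f_\emptyset$, and $f_\emptyset$ is constant.

**Part (a).** For $i\notin S$, define
$$\Phi_i=\int_0^1\prod_{j\notin S\cup\{i\}}(E_j+\xi\nabla_j)\,d\xi.$$
Each factor equals $\xi\,\mathrm{Id}+(1-\xi)E_j$, so $\Phi_i$ does not increase the supremum norm. For $A\ni i$, it multiplies $f_A$ by $1/|A\setminus S|$. The operator $\nabla_S=\sum_{j\in S}\nabla_j$ multiplies $f_A$ by $|A\cap S|$ and has norm at most $2k$. Hence
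$$\sum_{i\notin S}(\mathrm{Id}+\nabla_S\Phi_i)\phi_i=\sum_{i\notin S}\sum_{A\ni i}\frac{f_A}{|A\setminus S|}=\sum_{A\not\subseteq S}f_A=f-\prod_{i\notin S}E_i\,f.$$
So $f$ is within $(2k+1)\theta$ of a function of the features in $S$. The triangle inequality proves (a).

**Part (b).** Write $x^i$ for $x$ with bit $i$ flipped. By (5),
$$\phi_i(x)=\tfrac12\big(\Psi(x)-\Psi(x^i)\big).$$
Set $\Lambda=2\theta(1+\ln d)$.

**Step 1: Every value of $\Psi$ is approximately attained on a large set.** We show that for each $x$, at least $2^{d-\sigma}$ points $y$ satisfy $|\Psi(y)-\Psi(x)|\le\Lambda$. This is a robust form of a counting argument of Simon (1983).

Grow a binary tree from $x$, with all features initially unused. At a point $y$ with $r>\sigma$ unused features, at least $r-\sigma$ of them lie outside $I(y)$. One of these, say $i$, has $|\Psi(y)-\Psi(y^i)|\le2\theta/(r-\sigma)$. Mark $i$ as used and branch to $y$ and $y^i$. Stop when $\sigma$ features remain unused.

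A used feature never changes again, so the $2^{d-\sigma}$ leaves are distinct. Along each path, $\Psi$ changes by at most $2\theta\sum_{j=1}^{d-\sigma}1/j\le\Lambda$.

**Step 2: Rounding to functions of low sensitivity.** By Step 1, at most $2^\sigma$ values of $\Psi$ can be pairwise more than $2\Lambda$ apart. A maximal such collection shows that the range of $\Psi$ is covered by at most $2^\sigma$ intervals of length $4\Lambda$.

Sort the values of $\Psi$ and cut at every gap larger than $2\theta$. This divides the values, and hence the cube, into *clusters*. The closed $\theta$-neighborhood of a cluster of values is an interval. It is covered by at most $2^\sigma$ intervals of length $4\Lambda+2\theta\le5\Lambda$. Thus $\Psi$ varies by at most $\omega=5\cdot2^\sigma\Lambda$ on each cluster.

If $x$ and $x^i$ lie in different clusters, then $|\phi_i(x)|>\theta$, so $i\in I(x)$. The indicator of each cluster therefore has sensitivity at most $\sigma$: at every point, at most $\sigma$ single-bit flips change it.

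**Step 3: Certificates.** A Boolean function of sensitivity at most $\sigma$ has block sensitivity at most $\sigma^4$ (Huang, 2019). Its certificate complexity is at most the product of these two quantities (Nisan, 1991). Every $x$ therefore has a set $F(x)$ of at most $\sigma^5$ features such that all points agreeing with $x$ on $F(x)$ lie in the cluster of $x$. Put
$$S(x)=F(x)\cup\bigcup_{i\in F(x)}F(x^i),\qquad|S(x)|\le2\sigma^{10}.$$

Let $y$ agree with $x$ on $S(x)$. Then $x$ and $y$ share a cluster. So do $x^i$ and $y^i$, for every $i$. Indeed, if $i\notin F(x)$, both agree with $x$ on $F(x)$. If $i\in F(x)$, they agree with each other on $F(x^i)$.

It follows that $|\phi_i(y)-\phi_i(x)|\le\omega$ for all $i$. We use this bound on $I(x)\cup I(y)$ and the sparsity assumption elsewhere:
$$|f(y)-f(x)|\le\sum_i|\phi_i(y)-\phi_i(x)|\le2\sigma\omega+2\theta\le21\,\sigma2^\sigma(1+\ln d)\,\theta.\qquad∎$$

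### A.5 Proof of Theorem 4.6

**Part (a).** We use the standard bandit argument. Let the state never change, and let $k$ action features define $m^k$ boxes. Put $h=3\varepsilon/H\le1/4$. In instance $j$, rewards are Bernoulli with mean $1/2+h$ on box $j$ and $1/2$ elsewhere.

In the Lipschitz case, use the mean $1/2+(h-L\|a-a_j\|_\infty)_+$ instead, where $a_j$ is the center of box $j$. The bump stays inside its box because $h/L\le1/(2m)$. In both cases $Q^\star$ equals the mean reward plus a constant, so it is explainable as required.

An $\varepsilon$-optimal policy for instance $j$ plays in box $j$ with probability at least $2/3$. Let $\mathcal E_j$ be the event that the output does so at a fixed state. These events are disjoint.

Let $\mathbb P_0$ be the law of the run when all means are $1/2$, and let $n_j$ count the queries in box $j$. Since $\mathrm{kl}(1/2,1/2+h)\le4h^2$, the chain rule and Pinsker's inequality give
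$$\tfrac34\le\mathbb P_j(\mathcal E_j)\le\mathbb P_0(\mathcal E_j)+\sqrt{2h^2\,\mathbb E_0n_j}.$$
Averaging over $j$ and using concavity gives $\frac34\le\frac12+\sqrt{2h^2n/m^k}$. Hence $n\ge m^k/(32h^2)=m^kH^2/(288\varepsilon^2)$.

**Part (b).** We embed the usual hidden-leaf tree (Krishnamurthy et al., 2016) in a product space. Put $\kappa=k-2$. A state consists of a clock in $\{0,\dots,\kappa b\}$ and one bit for each pair $(j,w)\in[\kappa]\times\{0,1\}^b$. Initially the clock is $0$ and all bits are $1$.

At clock value $(j-1)b+l-1$, with $l\in[b]$, action $a\in\{0,1\}$ clears every bit $(j,w)$ with $w_l\ne a$ and advances the clock. These steps give no reward. States with clock $\kappa b$ are absorbing. At each step they give the product of the bits $(j,w_j^\star)$ as reward, where $w^\star=(w_1^\star,\dots,w_\kappa^\star)$ is hidden.

The clock and these $\kappa$ bits evolve independently of the other bits, and they determine the reward. On the whole product space, $Q^\star$ therefore depends only on them and on the action. This makes $k$ features.

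There are $2^{\kappa b}$ reachable absorbing states, one for each action sequence. Exactly one is rewarding. Since $H=\kappa b\ge2$, the optimal initial value is $(1-1/H)^HH\ge1/2$. A $1/4$-optimal policy must therefore reach the rewarding state with probability at least $1/2$.

Fix the algorithm's randomness and run it with all rewards set to zero. It queries at most $n$ absorbing states. Its output reaches at most two absorbing states with probability at least $1/2$. If the rewarding state is none of these $n+2$ states, the true run is identical and fails. Averaging over a uniform $w^\star$ gives $3/4\le(n+2)/2^{\kappa b}$. ∎

### A.6 Proof of supporting facts

**Proof of Proposition 3.1.** Let $\bar\chi$ be the multilinear extension of $\chi$. The multilinear extension of $\Gamma$ is $\bar\chi(p+p\xi_1,\dots,p+p\xi_d)$. Let $\mathbb E_q$ denote expectation when features enter $D$ independently with probability $q$. By (1),
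$$\phi_i(\Gamma)=\int_p^{2p}\partial_i\bar\chi(q,\dots,q)\,dq=\int_p^{2p}\frac{\mathbb E_q[\chi(D)(\mathbf 1\{i\in D\}-q)]}{q(1-q)}\,dq.$$
Take $Z=\int_p^{2p}\frac{dq}{q(1-q)}$ and $Z'=Z\,\mathbb E[q_1\chi(D_1)]$. ∎

**Proof of Lemma A.1.** We include the known argument because we need the witnesses to be queried entries. Maintain a list of triples (row, column, value), with distinct rows and distinct columns, satisfying three invariants.

1. For each triple, its row has a queried entry at most its value, and its column has one at least its value.
2. Every unlisted row has a queried entry at most the smallest listed value.
3. Every unlisted column has a queried entry at least the largest listed value.

Start with the $n$ diagonal entries. While at least two triples remain, take a triple $(i,j,v)$ of largest value and another triple $(i',j',v')$ of smallest value. Query the entry $w$ at position $(i,j')$. Replace both triples by $(i,j',\operatorname{median}(v',w,v))$.

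The median lies between $\min\{v,w\}$ and $\max\{v',w\}$, which preserves the first invariant. It also lies in $[v',v]$, which preserves the other two, including for the dropped row $i'$ and column $j$. After $n-1$ steps, the remaining value is a pseudo-saddle value. A balanced search tree gives the time bound. ∎

**Proof of Lemma A.2.** *(D1).* A uniform coloring is injective on a fixed $k$-set with probability $k!/k^k\ge e^{-k}$. It suffices to consider sets of size exactly $k$. The failure probability is at most $d^k\exp(-Je^{-k})\le\delta/8$.

*(D2).* Fix $R$, $W$ and $U$. A mask avoids $R$ and contains $W$ with probability at least $(1-2p)^kp^k\ge\frac78p^k$. At least $|W|$ colors lie outside $U$, so its coloring is suitable with probability at least $|W|!/k^{|W|}\ge k!/k^k\ge e^{-k}$.

Since $16e<44$, each index succeeds independently with probability at least $\frac12(44k)^{-k}$. The expected number of successes is at least $2\ell$. By Chernoff's bound, there are fewer than $\ell$ with probability at most $e^{-\ell/4}\le e^{-2k\lambda}$. There are at most $(d+1)^{2k}2^k\le(3d)^{2k}$ triples $(R,W,U)$. The failure probability is at most $(3\delta/8)^{2k}\le\delta/4$.

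*(D3).* Condition on $q_1,\dots,q_N$, and fix $\ell$ masks and $K$ features. Their $\ell K$ incidence indicators are independent, each with mean at most $1/(8k)$. By Chernoff's bound, their sum reaches $\ell K/k$ with probability at most $(e/8)^{\ell K/k}\le e^{-\ell K/k}$. A violation of (D3) produces such a collection of masks and features. By a union bound and the choices of $K$ and $\ell$, the failure probability is at most
$$\Big(\frac{eN}\ell\Big)^\ell d^Ke^{-\ell K/k}\le\big(de^{-\ell/(2k)}\big)^K\le\big(de^{-4\lambda}\big)^K\le\frac\delta8.$$
The three failure probabilities sum to at most $\delta/2$. ∎

**Proof of Lemma A.3.** Every queried word $y$ with $y\sim_Sx$ satisfies $|g(y)-f(x)|\le\zeta+\Delta$.

(a) Every word $y(u,w)$ agrees with $z(j,u)$ outside $D_n$, so $y(u,w)\sim_Sx$. For each $U$, row $u$ contains a queried entry at most $\mathrm{ps}(U,u_U)$. Thus every term of the minimum in (3) is at least $f(x)-\zeta-\Delta$.

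(b) Take $U=c_j(S\setminus D_n)$. Choose $w\in[m]^k$ such that $w_U=u_U$ and, for each $i\in S\cap D_n$, the entry $w_{c'_n(i)}$ labels the cell of $x_i$. The hypothesis on $c'_n$ makes these requirements compatible.

For every row $u'$ with $u'_U=u_U$, the word $y(u',w)$ agrees with $z(j,u)$ on $S\setminus D_n$. It lies in the cells of $x$ on $S\cap D_n$. Hence $y(u',w)\sim_Sx$, and every queried entry of column $w$ is at most $f(x)+\zeta+\Delta$. One of these entries is at least $\mathrm{ps}(U,u_U)$, which is at least $v_n(j,u)$. ∎
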